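# Mixtures of decreasing beta densities are the closed convex hull of the p-value densities of normal linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** False discovery rates are often estimated by modeling the density of p-values as a mixture of beta densities with parameters $a\le1\le b$. This model has so far rested mainly on a resemblance of shapes. We show that it is exact. Under every alternative, the p-value of a $z$-, $t$-, $\chi^2$- or $F$-test with at least two error degrees of freedom has such a density. So does the p-value of Wilks' test in the multivariate linear model, under an explicit condition on the error degrees of freedom. Conversely, every such beta mixture is a limit of mixtures of these p-value densities, so no smaller closed convex model is valid. As a consequence, we determine the tests for which the posterior under a Dirichlet mixture of beta prior is consistent. We also show that the p-value density can be estimated from $m$ p-values with mean squared error of order $(\log m)/m$ without knowing which tests produced them, and we find the exact minimax constant.

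## 1. Introduction

Suppose that a large number $m$ of hypotheses have been tested and that only the p-values $X_1,\dots,X_m$ are retained. In the setup of Storey [18], these have c.d.f. $F(x)=\pi_0x+(1-\pi_0)H(x)$ and density $f$. Here $\pi_0$ is the probability of a true null hypothesis and $H$ is the distribution of a p-value under the alternative. The positive false discovery rate (pFDR) at level $\gamma$ is $\pi_0\gamma/F(\gamma)$, and the local false discovery rate at $x$ is $\pi_0/f(x)$. How well these can be estimated depends on what is known about $H$.

Beta mixtures have been used for $H$ since Allison et al. [1] and Pounds and Morris [14]. Tang et al. [19] mixed the decreasing densities $\mathrm{be}(x;a,b)\propto x^{a-1}(1-x)^{b-1}$, $a\le1\le b$, by a Dirichlet process. Ghosal, Roy and Tang [8] set out to justify this model. They showed that p-value densities decrease under a monotone likelihood ratio condition and gave criteria for a density to be a beta mixture. They then proved posterior consistency assuming that the true density lies in the closure of the model. The only test shown there to yield a beta mixture is a test for an exponential rate. Whether the assumption holds for a $t$-test or an $F$-test was left open.

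The closest result known to us is due to Elliott, Kudrin and Wüthrich [7], who studied the same densities in order to detect p-hacking. They proved that the p-value density is completely monotone on $(0,1)$ for the two-sided $z$-test, and on $(0,1/2]$ for the one-sided $z$-test. By Bernstein's theorem, the first statement implies the two-sided $z$-test case of our Theorem 1. They also noted that complete monotonicity can fail for $\chi^2$-tests with more than two degrees of freedom. For p-values pooled from different tests they therefore used only monotonicity and continuity.

Monotonicity also underlies the procedure of Soloff, Xiang and Fithian [16], whose attained local false discovery rate has fluctuations of order $m^{-1/3}$. Wang and Ghosal [20] obtained the faster Hellinger rate $(m/\log m)^{-k/(2k+1)}$ by assuming that $f$ is $k$-monotone, and remarked that even convexity is hard to derive from properties of the tests.

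In this paper we identify the shape shared by the p-value densities of the classical normal-theory tests. For each of them, under each alternative, there is a random variable $B\ge1$ such that

$$P(X>x)=E(1-x)^B,\qquad 0<x<1. \tag{1.1}$$

Thus the p-value behaves like the smallest of a random, possibly fractional, number of independent null p-values. The distributions (1.1) are precisely the mixtures of decreasing betas, and we show that they form the closed convex hull of the classical p-value distributions. Section 2 develops the tools, Section 3 proves this characterization, and Section 4 derives the consequences for estimation.

## 2. Mixture model framework

### *2.1. Basic setup*

We call the following tests *classical*, and attach to each a number $\alpha$, its *order*.

1. The one-sided $t$-test with $\nu\in[2,\infty]$ degrees of freedom and noncentrality $\mu\ge0$. Its order is $\alpha=\nu/2$. The case $\nu=\infty$ is the one-sided $z$-test.

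2. The $F$-test with $d\ge1$ and $\nu\in[2,\infty]$ degrees of freedom and noncentrality $\lambda\ge0$. Its order is $\alpha=d/2$. The case $\nu=\infty$ is the $\chi^2$-test, and $d=1$ gives the two-sided $t$- and $z$-tests.

3. Wilks' likelihood ratio test of a linear hypothesis with $r\ge2$ responses, $d\ge2$ hypothesis degrees of freedom and $\nu$ error degrees of freedom, where
$$\nu\ge r+1+\tfrac12(r-1)(d-1). \tag{2.1}$$
Its order is $\alpha=rd/2$. It rejects for small values of $\Lambda=\det S_e/\det(S_e+S_h)$, where $S_e\sim W_r(\nu,I)$ and $S_h\sim W_r(d,I,\Omega)$ are independent Wishart matrices. The noncentrality matrix $\Omega\ge0$ is arbitrary.

If $\min(r,d)=1$, as for Hotelling's $T^2$, then Wilks' test is an $F$-test with $rd$ and $\nu-r+1$ degrees of freedom, and (2.1) reduces to the condition in item 2.

We write $\bar H=1-H$, and $\to_w$ for weak convergence. A distribution is identified with its density when convenient. The letter $\pi$ without a subscript or accent is the numerical constant.

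### *2.2. Mixtures of beta densities*

Let $\mathcal M$ be the class of distributions with density $\int\mathrm{be}(x;a,b)\,dG(a,b)$, where $G$ is a probability measure on $(0,1]\times[1,\infty)$. The next result extends Remark 1 of [8] by showing that the parameter $a$ is redundant.

**Proposition 1.** *The following are equivalent:*

*(i) $H\in\mathcal M$;*

*(ii) $\bar H(x)=\int(1-x)^b\,dQ(b)$ for a probability measure $Q$ on $[1,\infty)$;*

*(iii) $H$ has a density $h$ such that $h(1-e^{-y})$ is completely monotone in $y>0$.*

*The measure $Q$ is unique, and $Q(\{1\})=h(1-)$. If $H_n\in\mathcal M$, $H_n\to_wH$ and $H(0)=0$, then $H\in\mathcal M$, $Q_n\to_wQ$, and $h_n\to h$ pointwise on $(0,1)$ and in $L_1$.*

*Proof.* For $a\le1$, the series $x^{a-1}=\sum_k(1-a)_k(1-x)^k/k!$ has nonnegative terms. Hence $\mathrm{be}(a,b)$ is a mixture of the densities $\mathrm{be}(1,b+k)$, $k\ge0$, and (i) is equivalent to (ii). Statement (ii) says that $h(1-e^{-y})=\int be^{-(b-1)y}\,dQ(b)$. This is equivalent to (iii) by Bernstein's theorem, and it gives $h(1-)=Q(\{1\})$.

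The function $\bar H(1-e^{-y})$ is the Laplace transform of $Q$, so $Q$ is unique. The continuity theorem for Laplace transforms gives $H\in\mathcal M$ and $Q_n\to_wQ$, the condition $H(0)=0$ preventing escape of mass. For $0<x<1$ the function $b\mapsto b(1-x)^{b-1}$ is bounded and continuous, so $h_n(x)\to h(x)$. Scheffé's theorem completes the proof. $\square$

The class $\mathcal M$ is clearly closed under mixing. It is also closed under the Šidák combination $1-(1-\min_{i\le k}X_i)^k$ of independent p-values, which replaces the variables $B_i$ in (1.1) by their average.

### *2.3. A positivity property of quantile functions*

The Taylor coefficients of the inverse error function are known to be nonnegative (see Carlitz [4]). Recurrences for the expansions of gamma and beta quantiles appear in Steinbrecher and Shaw [17]. The following proof uses a recurrence without negative terms, valid for a whole class of distributions.

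**Proposition 2.** *Let a statistic $T$ take values in $(0,R)$, $R\le\infty$, with null density $g_0(t)=t^{\alpha-1}e^{-\psi(t)}$, $0<\alpha<\infty$, and alternative density $g_0(t)L(t)$. Suppose that $\psi$ and $L$ are analytic at every point of $[0,R)$, and that $\psi'$ and $L$ have nonnegative Taylor coefficients at $0$. Then the upper-tail p-value has the alternative density*

$$h(x)=\sum_{k\ge0}c_k(1-x)^{k/\alpha},\qquad c_k\ge0. \tag{2.2}$$

*Moreover $c_0=L(0)$, and $c_1>0$ if $L'(0)>0$.*

*Proof.* Let $G_0$ be the null c.d.f. The function

$$G_0(t)^{1/\alpha}=t\Big(\int_0^1s^{\alpha-1}e^{-\psi(st)}ds\Big)^{1/\alpha}$$

is analytic on $[0,R)$, has positive derivative there, and maps $[0,R)$ onto $[0,1)$. Its inverse $\tau$ is therefore analytic on $[0,1)$. Near zero, write $\tau(v)=\sum_{k\ge1}\tau_kv^k$, where $\tau_1>0$. By definition,

$$G_0(\tau(v))=v^\alpha,\qquad g_0(\tau(v))\tau'(v)=\alpha v^{\alpha-1}.$$

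Put $\phi(t)=t\psi'(t)$, so that $(tg_0)'=(\alpha-\phi)g_0$. Integrating from $0$ to $\tau(v)$ and substituting $t=\tau(sv)$ gives

$$\tau(v)g_0(\tau(v))=\alpha v^\alpha\{1-D(v)\},\qquad D(v)=\int_0^1s^{\alpha-1}\phi(\tau(sv))\,ds.$$

Hence $\tau=v\tau'(1-D)$. With $D(v)=\sum_{j\ge1}D_jv^j$, comparison of coefficients yields

$$(k-1)\tau_k=\sum_{j=1}^{k-1}(k-j)\tau_{k-j}D_j,\qquad k\ge2.$$

Now $(\alpha+j)D_j$ is the coefficient of $v^j$ in $\phi(\tau(v))$. It is a polynomial in $\tau_1,\dots,\tau_j$ with nonnegative coefficients. By induction, $\tau_k\ge0$ for all $k$.

Thus $L\circ\tau$ has nonnegative Taylor coefficients $c_k$, with $c_0=L(0)$ and $c_1=L'(0)\tau_1$. By Pringsheim's theorem, a power series with nonnegative coefficients and finite radius of convergence $\rho$ is singular at $\rho$. As $L\circ\tau$ is analytic on $[0,1)$, its series converges to it on that whole interval. Finally,

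$$h(x)=L(G_0^{-1}(1-x))=(L\circ\tau)\big((1-x)^{1/\alpha}\big).\qquad\square$$

### *2.4. Wilks' statistic*

For Wilks' statistic, neither $g_0$ nor $L$ is elementary in general. We verify the two positivity conditions separately. In this subsection $r,d\ge2$, $\nu\ge r$ and $\alpha=rd/2$.

A positive function $I$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for every $u>0$, the product $I(ue^\theta)I(ue^{-\theta})$ is a completely monotone function of $\cosh\theta$. We use the following theorem of Bondesson ([2], Chapter 5; see also the introduction of [3]): every HCM probability density is a pointwise limit of finite products

$$Cu^{\kappa}\prod_i(1+c_iu)^{-\gamma_i},\qquad C,c_i,\gamma_i>0,\quad\kappa\in\mathbb R. \tag{2.3}$$

The doubling of variables in the next proof is also Bondesson's device.

**Proposition 3.** *The null density of $\Lambda$ is $(1-u)^{\alpha-1}N(u)$, $0<u<1$, where $N$ is positive and analytic on $(0,\infty)$. In the expansion*

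$$\beta(t):=\frac{(1-t)N'(1-t)}{N(1-t)}=\sum_{j\ge0}\beta_jt^j$$

*at $t=0$, we have $\beta_j\ge0$ for all $j\ge1$, and*

$$\beta_0=\frac{\nu-r-1}2-\frac{(r-1)(d-1)}4. \tag{2.4}$$

*Proof.* Under the null hypothesis, $\Lambda$ is distributed as a product of independent beta variables with parameters $((\nu-i+1)/2,\,d/2)$, $i=1,\dots,r$ ([13], Section 10.5). The joint density of the partial products at $1=u_0>u_1>\dots>u_r=u$ is proportional to

$$u^{(\nu-r-1)/2}\prod_{i=1}^{r-1}u_i^{-(d-1)/2}\prod_{i=1}^r(u_{i-1}-u_i)^{d/2-1}.$$

For $i<r$, substitute $u_i=(1+uz_i)/(1+z_i)$, where $z_0=0$, $z_i=\xi_1+\dots+\xi_i$ and $\xi_i>0$. Then

$$u_{i-1}-u_i=\frac{(1-u)\xi_i}{(1+z_{i-1})(1+z_i)},\qquad u_{r-1}-u=\frac{1-u}{1+z_{r-1}},\qquad \Big|\frac{du_i}{dz_i}\Big|=\frac{1-u}{(1+z_i)^2}.$$

This gives the stated form of the density, with $N(u)=Cu^{(\nu-r-1)/2}I(u)$ and

$$I(u)=\int_{(0,\infty)^{r-1}}\prod_{i=1}^{r-1}\xi_i^{d/2-1}(1+z_i)^{-(d+1)/2}(1+uz_i)^{-(d-1)/2}\,d\xi.$$

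Using $z_i\ge\xi_i$, we see that $I$ is bounded and analytic on $\operatorname{Re}u>0$, and that $I(u)=O(u^{-1/2})$ as $u\to\infty$.

At $u=1$, normalize the integrand to a probability density. Under it, the variables $z_i/(1+z_i)$ are the partial sums of a Dirichlet$(d/2,\dots,d/2)$ vector with $r$ components, so they have means $i/r$. Hence

$$\frac{I'(1)}{I(1)}=-\frac{d-1}2\sum_{i=1}^{r-1}\frac ir=-\frac{(r-1)(d-1)}4,$$

which proves (2.4).

Next we show that $I$ is HCM. Let $\mathcal K$ be the class of $[0,\infty]$-valued functions of finitely many real variables $\theta_j$ that are integrals, with respect to a positive measure, of functions

$$\exp\Big\{-\sum_{j<k}J_{jk}\cosh(\theta_j-\theta_k)\Big\},\qquad J_{jk}\ge0.$$

This class is closed under products and positive integrals. For $c_j\ge0$, put

$$P_c=\Big(\sum_jc_je^{\theta_j}\Big)\Big(\sum_jc_je^{-\theta_j}\Big)=\sum_{j,k}c_jc_k\cosh(\theta_j-\theta_k).$$

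Then $\mathcal K$ contains $e^{-sP_c}$ for $s>0$, and hence all negative powers of $P_c$. The class is also closed under integrating out one variable. This follows from Tonelli's theorem and the identity

$$\int_{\mathbb R}\exp\Big\{-\sum_jc_j\cosh(\theta_j-\vartheta)\Big\}d\vartheta=\int_0^\infty e^{-sP_c-1/(4s)}\,\frac{ds}s,$$

which results from the substitution $s=e^\vartheta/(2\sum_jc_je^{\theta_j})$. If all $c_j$ vanish, both sides are infinite.

Write $I(ue^{\theta_r})I(ue^{-\theta_r})$ as an integral over $(\xi,\xi')$, and substitute $\xi_i=\zeta_ie^{-\theta_i}$, $\xi_i'=\zeta_ie^{\theta_i}$. The Jacobian and the factors $(\xi_i\xi'_i)^{d/2-1}$ depend only on $\zeta$. With $\theta_0=0$, each of

$$(1+z_i)(1+z_i')\qquad\text{and}\qquad(1+ue^{\theta_r}z_i)(1+ue^{-\theta_r}z_i')$$

has the form $P_c$ in the variables $\theta_0,\dots,\theta_r$. So the integrand belongs to $\mathcal K$ for every $\zeta$. Integrating out $\theta_1,\dots,\theta_{r-1}$ and $\zeta$ leaves a positive mixture of functions $e^{-J\cosh\theta_r}$, $J\ge0$. Thus $I$ is HCM.

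The function $u^{-3/4}I(u)$ is HCM and integrable. By Bondesson's theorem, $N$ is therefore a pointwise limit of functions $N_n$ of the form (2.3). The functions $s\mapsto\log N_n(e^s)$ are concave and have a smooth limit, so their derivatives converge. Hence, for $t<1$, $\beta(t)$ is a pointwise limit of functions

$$\text{constant}+\sum_i\frac{\gamma_i}{1+c_i-c_it}.$$

All their forward differences of positive order are nonnegative. The same then holds for $\beta$, and so $\beta^{(j)}(0)\ge0$ for $j\ge1$. $\square$

**Proposition 4.** *Let $A=(\nu+d)/2$ and let $\Lambda_0$ have the null distribution of $\Lambda$. Let $E_1,E_2,\dots$ be exponential variables, independent of each other and of $\Lambda_0$, with rates $0<\lambda_n\le A+n-1$. Let $L_n$ be the ratio of the density of $1-\Lambda_0e^{-E_1-\dots-E_n}$ to that of $1-\Lambda_0$. Then $L_n$ is analytic on $[0,1)$, vanishes to exact order $n$ at $0$, and has nonnegative Taylor coefficients there.*

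*Proof.* Let $p_n(y)$ be the density of $-\log\Lambda_0+E_1+\dots+E_n$, and put $t=1-e^{-y}$. By Proposition 3,

$$p_0(y)=t^{\alpha-1}(1-t)N(1-t)=y^{\alpha-1}a_0(y),$$

with $a_0$ positive and analytic on $\mathbb R$. Convolution gives $p_n(y)=y^{\alpha+n-1}a_n(y)$, where

$$a_n(y)=\lambda_n\int_0^1s^{\alpha+n-2}e^{-\lambda_n(1-s)y}a_{n-1}(sy)\,ds$$

is again positive and analytic. Since $L_n(t)=p_n(y)/p_0(y)$, the first two assertions follow.

We have $p_n'+\lambda_np_n=\lambda_np_{n-1}$ and $p_0'/p_0=(\alpha-1)(1-t)/t-1-\beta(t)$. Therefore

$$t(1-t)L_n'+\big[(\alpha-1)(1-t)+t\{\lambda_n-1-\beta(t)\}\big]L_n=\lambda_ntL_{n-1}.$$

Writing $L_n=\sum_k\ell_{n,k}t^k$, we obtain for $k\ge1$

$$(k+\alpha-1)\ell_{n,k}=(k-1+\alpha+\beta_0-\lambda_n)\ell_{n,k-1}+\sum_{j=1}^{k-1}\beta_j\ell_{n,k-1-j}+\lambda_n\ell_{n-1,k-1}.$$

The first term on the right vanishes for $k\le n$. For $k\ge n+1$, (2.4) gives

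$$k-1+\alpha+\beta_0-\lambda_n\ge\alpha+\beta_0+1-A=\frac{(r-1)(d-1)}4\ge0.$$

As $L_0=1$ and $\beta_j\ge0$ for $j\ge1$, induction on $n$ and $k$ shows that $\ell_{n,k}\ge0$. $\square$

## 3. Exactness of the beta mixture model

**Theorem 1** (Representation). *For every classical test and every parameter value, the distribution of the p-value belongs to $\mathcal M$. If the order $\alpha$ is finite, the mixing measure $Q$ is carried by $\{1,\,1+1/\alpha,\,1+2/\alpha,\dots\}$, and under every alternative it charges both $1$ and $1+1/\alpha$.*

*For a $t$- or $F$-test with $\nu<2$, the distribution of the p-value lies outside $\mathcal M$ under every alternative.*

*Proof.* A density of the form (2.2) belongs to $\mathcal M$, with $Q(\{1+k/\alpha\})=c_k/(1+k/\alpha)$. We check the conditions of Proposition 2.

(*$F$- and $\chi^2$-tests*) For finite $\nu$, the $F$-statistic is an increasing function of a variable $T$ with the beta$(d/2+J,\nu/2)$ distribution, where $J$ is Poisson$(\lambda/2)$. Thus

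$$\psi'(t)=\frac{\nu/2-1}{1-t},\qquad L(t)=e^{-\lambda/2}\sum_{j\ge0}\frac{((d+\nu)/2)_j}{(d/2)_j}\frac{(\lambda t/2)^j}{j!}.$$

For $\nu=\infty$, take $T=\chi^2/2$. Then $\psi'=1$ and $L(t)=e^{-\lambda/2}\sum_j(\lambda t/2)^j/\{(d/2)_j\,j!\}$. In both cases $L$ is entire and the conditions hold.

(*One-sided tests*) Let $Z\sim N(\mu,1)$ and $S^2\sim\chi^2_\nu$ be independent. Put $\rho=(Z^2+S^2)^{1/2}$ and $T=(1+Z/\rho)/2$, an increasing function of the $t$-statistic. When $\mu=0$, $T$ has the beta$(\nu/2,\nu/2)$ distribution and is independent of $\rho$. Hence $\psi'(t)=(\nu/2-1)/(1-t)$ and

$$L(t)=e^{-\mu^2/2}E_0\big(e^{-\mu\rho}e^{2\mu\rho t}\big).$$

This is an entire function with nonnegative coefficients. The $z$-test follows from Proposition 1 on letting $\nu\to\infty$.

(*Wilks' test*) If $d<r$, replace $(r,d,\nu)$ by $(d,r,\nu+d-r)$, keeping the nonzero eigenvalues of $\Omega$. This preserves the distribution of $\Lambda$ ([13], Sections 10.4–10.5), the order and condition (2.1). So we may assume $d\ge r$. Constantine's moment formula [5], combined with Kummer's relation ([13], Sections 10.5 and 7.4), states that for $s\ge0$

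$$E\Lambda^s=E\Lambda_0^s\sum_\kappa w_\kappa\prod_{i=1}^r\prod_{j=1}^{\kappa_i}\frac{\lambda_{ij}}{\lambda_{ij}+s},\qquad\lambda_{ij}=A-\frac{i-1}2+j-1>0.$$

The sum is over partitions $\kappa$ with at most $r$ parts, and $w_\kappa=e^{-\operatorname{tr}\Omega/2}C_\kappa(\Omega/2)/|\kappa|!$, where $C_\kappa$ is the zonal polynomial. The weights $w_\kappa$ are nonnegative and sum to one.

By uniqueness of Laplace transforms, the law of $-\log\Lambda$ is a mixture over $\kappa$ of the laws of $-\log\Lambda_0$ plus independent exponential variables with rates $\lambda_{ij}$. List the pairs $(i,j)$ row by row. The $n$th pair has $j\le n$, so its rate is at most $A+n-1$, and Proposition 4 applies.

Take $T=1-\Lambda$. Then $\psi'(t)=\beta(t)/(1-t)$. By Proposition 3 its coefficients are nonnegative, because (2.1) says exactly that $\beta_0\ge0$. Proposition 2 now gives a density of the form (2.2) for each $\kappa$, and we mix over $\kappa$. The empty partition puts mass at $1$. The partition $(1)$, whose weight is positive when $\Omega\ne0$, puts mass at $1+1/\alpha$.

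(*Failure for $\nu<2$*) For the $t$- and $F$-tests, $g_0(t)\to\infty$ as $t\to1$, while $L$ is entire. Hence $h'(x)=-L'(t)/g_0(t)\to0$ as $x=1-G_0(t)\to0$. For a member of $\mathcal M$, monotone convergence gives $-h'(0+)=\int b(b-1)\,dQ(b)$. This would force $Q=\delta_1$ and $h\equiv1$, which is false under an alternative. $\square$

**Remark 1.** For two-sided $t$-tests, $B$ in (1.1) is an odd integer. So the complete monotonicity proved in [7] for normal statistics extends to Student statistics with $\nu\ge2$. When $1<\alpha<\infty$, the term $c_1(1-x)^{1/\alpha}$ makes $h$ concave near $1$. Such a density is not $k$-monotone for any $k\ge2$.

**Theorem 2** (Characterization). *The class $\mathcal M$ is the $L_1$-closed convex hull of the classical p-value distributions. It is also the closed convex hull of each of the following families:*

*(i) the p-value distributions of $F$-tests with $\nu=2$;*

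*(ii) the distributions of Šidák combinations of independent two-sided $z$-tests.*

*Proof.* By Theorem 1 and Section 2.2, all these distributions lie in $\mathcal M$, which is closed and convex. Finitely supported measures $Q$ are weakly dense. By Proposition 1, it therefore suffices to obtain each $\mathrm{be}(1,b)$, $b\ge1$, as a weak limit from each family.

For (i), the statistic $T$ is beta$(d/2+J,1)$ and the p-value is $1-T^{d/2}$. Hence $\bar H(x)=E(1-x)^{1+2J/d}$. Take $\lambda=(b-1)d$ and let $d\to\infty$. Then $1+2J/d\to b$ in probability.

For (ii), write $b=\cosh s$ and take $k$ statistics with common mean $\mu_k=s/\sqrt{2\log k}$. Fix $x\in(0,1)$ and define $t_k$ by $\{1-2\bar\Phi(t_k)\}^k=1-x$. Then $2k\bar\Phi(t_k)\to-\log(1-x)$ and $t_k\sim\sqrt{2\log k}$. Mills' ratio gives $\bar\Phi(t_k\mp\mu_k)/\bar\Phi(t_k)\to e^{\pm s}$. The combined p-value therefore exceeds $x$ with probability

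$$\{1-\bar\Phi(t_k-\mu_k)-\bar\Phi(t_k+\mu_k)\}^k\to(1-x)^{\cosh s}.\qquad\square$$

Part (ii) shows that all of $\mathcal M$ is needed even in large samples, once minimum-p tests are admitted. From now on, put

$$w(x)=-(1-x)\log(1-x).$$

**Corollary 1.** *For every classical test, every prior on the alternative and every $0<x\le1-e^{-1}$, the Bayes factor against the null hypothesis based on the p-value $x$ is at most $1/\{e\,w(x)\}$. The bound cannot be improved.*

*Proof.* The Bayes factor is $h(x)$ for some $H\in\mathcal M$, and $\sup_{b\ge1}b(1-x)^{b-1}=1/\{e\,w(x)\}$. The $F$-tests in the last proof approach this supremum, by Proposition 1. $\square$

Held and Ott [11, 12] obtained this expression from $\mathrm{be}(1,b)$ alternatives and as a limit under $g$-priors. Corollary 1 shows that it holds for all priors.

**Remark 2.** Theorem 2 also answers, for pooled classical tests, the question studied in [7] of which p-value distributions can occur without p-hacking. Up to closure, the only restriction is that $f(1-e^{-y})$ be completely monotone. In particular, for bins with endpoints $1-e^{-j\delta}$, $j\ge0$, the expected histogram heights form a completely monotone sequence.

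## 4. Asymptotic properties

### *4.1. The Dirichlet mixture posterior*

Suppose that, independently for each hypothesis, a classical test and a parameter value are drawn from a fixed joint distribution. Let the null hypothesis be true with probability $\pi_0\in(0,1)$. Let $F_0$ and $f_0$ be the c.d.f. and density of the p-value, and put $\pi_*=f_0(1-)$.

We use the prior in Theorem 2 of [8]. Thus $f=\tilde\pi+(1-\tilde\pi)\int\mathrm{be}(\cdot\,;a,b)\,dG(a,b)$, where the prior of $\tilde\pi$ has full support in $[0,1]$. Independently, $G$ is a Dirichlet process whose center measure is carried by $(0,1)\times(1+\epsilon,\infty)$ and has full support there, for a fixed $\epsilon>0$.

**Theorem 3** (Consistency for classical tests). *Assume $\int f_0\log f_0<\infty$. The posterior of $F$ is weakly consistent at $F_0$ if and only if the test has order $\alpha\le1/\epsilon$ almost surely whenever the null hypothesis is false. In that case, almost surely, the posteriors of $\tilde\pi$, $\tilde\pi\gamma/F(\gamma)$ and $\tilde\pi/f(\gamma)$ concentrate at $\pi_*$, $\pi_*\gamma/F_0(\gamma)$ and $\pi_*/f_0(\gamma)$ for each $0<\gamma<1$. Moreover $\pi_*>\pi_0$, so these limits are conservative.*

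*Proof.* Let $\mathcal M_\epsilon$ consist of the members of $\mathcal M$ with $Q((1,1+\epsilon))=0$. By the proof of Proposition 1, the prior is carried by $\mathcal M_\epsilon$, and $\tilde\pi=Q(\{1\})$. By that proposition, $\mathcal M_\epsilon$ is closed in $\mathcal M$, and $Q(\{1\})$, $F(\gamma)$ and $f(\gamma)$ are weakly continuous on it.

For a test of finite order, Theorem 1 shows that an alternative distribution lies in $\mathcal M_\epsilon$ exactly when $\alpha\le1/\epsilon$. For the one-sided $z$-test, $h(1-u)=\exp\{\mu\Phi^{-1}(u)-\mu^2/2\}$ tends to zero more slowly than any power of $u$, so $H\notin\mathcal M_\epsilon$. The stated condition is thus equivalent to $F_0\in\mathcal M_\epsilon$. If it fails, some weak neighborhood of $F_0$ has prior probability zero.

Suppose that it holds. Since every test of finite order has $Q(\{1\})>0$, we have $\pi_*>\pi_0$. The weak support of the Dirichlet process contains every probability measure on $(0,1]\times[1+\epsilon,\infty)$, and $(\tilde\pi,G)\mapsto F$ is weakly continuous. By Proposition 1, the event $\{\|f-f_0\|_1<\delta,\ \tilde\pi>\pi_*/2\}$ has positive prior probability for every $\delta>0$.

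On this event, $f_0\log_+(f_0/f)\le f_0\log(2f_0/\pi_*)$, which is integrable. By dominated convergence, $f_0$ belongs to the Kullback–Leibler support of the prior. Schwartz's theorem [15], which states that this property implies almost sure weak consistency, and the continuity noted above complete the proof. $\square$

Thus $\epsilon\le2$ suffices for two-sided $t$-tests, and $\epsilon\le2/d$ is necessary and sufficient for $F$-tests. No fixed $\epsilon>0$ works for one-sided $z$-tests.

### *4.2. Estimation without knowledge of the tests*

The local false discovery rate is $1/f$ up to the constant $\pi_0$, so we turn to the estimation of $f$. Put $z(x)=\log\{-\log(1-x)\}$, and note that $z'(x)=1/w(x)$. By (1.1),

$$z(X)\overset d=\log E-\log B, \tag{4.1}$$

where $E$ is standard exponential and independent of $B$. On this scale, all classical p-values share the same smooth convolution factor. For $m\ge3$ define

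$$\hat f(x)=\frac1{m\,w(x)}\sum_{i=1}^mK_M\big(z(x)-z(X_i)\big),\qquad K_M(s)=\frac{\sin Ms}{\pi s},\qquad M=\frac{\log(m\log m)}\pi.$$

The use of this kernel for analytic densities, and the method of proving its efficiency, go back to Davis [6] and Golubev and Levit [10]. The additional work here is to construct least favorable perturbations inside $\mathcal M$. Let $\mathcal C$ be the class of finite mixtures of classical p-value distributions.

**Theorem 4** (Exact minimax risk). *(i) Let $X_1,\dots,X_m$ be independent, with possibly different distributions in $\mathcal M$, and let $f$ be their average density. There is an absolute constant $C$ such that, for all $0<x<1$,*

$$E\{\hat f(x)-f(x)\}^2\le\frac{f(x)\log(m\log m)}{\pi^2w(x)\,m}+\frac C{w(x)^2\,m}.$$

*(ii) For i.i.d. observations and any $f_0\in\mathcal M$, $0<x<1$ and $\delta>0$,*

$$\liminf_{m\to\infty}\frac m{\log m}\inf_{T_m}\ \sup_{f\in\mathcal C,\ \|f-f_0\|_1<\delta}E_f\{T_m-f(x)\}^2\ge\frac{f_0(x)}{\pi^2w(x)},$$

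*where the infimum is over all estimators.*

*In particular, for $x\le1-e^{-1}$, the minimax risk over $\mathcal C$ or over $\mathcal M$ is $(1+o(1))\log m/\{e\pi^2w(x)^2m\}$.*

*Proof.* We work with the density $g$ of $z(X)$, for which $g(z(x))=w(x)f(x)$.

(i) By (4.1), the characteristic function $\varphi$ of $g$ satisfies

$$|\varphi(\omega)|\le|\Gamma(1+i\omega)|=\Big(\frac{\pi\omega}{\sinh\pi\omega}\Big)^{1/2}. \tag{4.2}$$

Let $\hat g(z)=m^{-1}\sum_iK_M(z-z(X_i))$. The Fourier transform of $K_M$ is the indicator of $[-M,M]$. So the absolute bias of $\hat g(z)$ is at most

$$\frac1\pi\int_M^\infty|\varphi(\omega)|\,d\omega\le C(1+M)^{1/2}e^{-\pi M/2}\le Cm^{-1/2}.$$

The variance is at most $m^{-1}(K_M^2*g)(z)$. Since $K_M^2$ has Fourier transform $(2M-|\omega|)_+/(2\pi)$,

$$\Big|(K_M^2*g)(z)-\frac M\pi g(z)\Big|\le\frac1{4\pi^2}\int|\omega\varphi(\omega)|\,d\omega\le C.$$

Adding the variance and squared bias and dividing by $w(x)^2$ proves (i).

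(ii) Since $f(x)\le1/x$ on $\mathcal M$, we may assume $0\le T_m\le1/x$. For fixed $m$, the risk is then $L_1$-continuous on $\mathcal M$ by Proposition 1. By Theorem 2, we may replace $\mathcal C$ by $\mathcal M$.

Write $y=e^z$, $z_0=z(x)$ and $W(z)=e^{-y}-e^{-2y}$. On the $z$-scale, $\mathrm{be}(1,b)$ has density $bye^{-by}$. For real $\omega$, the gamma integral gives

$$W(z)e^{-i\omega z}=\int_1^\infty bye^{-by}\,\frac{(b-1)^{i\omega}-(b-2)^{i\omega}1\{b>2\}}{b\,\Gamma(1+i\omega)}\,db.$$

The fraction is bounded in modulus by $6(1+|\omega|)e^{\pi|\omega|/2}b^{-2}$. Multiply by $e^{i\omega z_0}/(2\pi)$ and integrate over $|\omega|\le M$, where $M\ge1$ will be chosen afresh below. We obtain a real function $\rho_M$ with

$$W(z)K_M(z-z_0)=\int_1^\infty bye^{-by}\rho_M(b)\,db,\qquad|\rho_M(b)|\le CM^2e^{\pi M/2}b^{-2}.$$

The integral $c_M=\int\rho_M(b)\,db=\int W(z)K_M(z-z_0)\,dz$ is bounded in $M$, because $W$ has an integrable Fourier transform.

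Let $g^\circ$ be the $z$-scale density corresponding to $f_0$, and let $g_*$ correspond to $dQ(b)=b^{-2}db$. Fix $0<\eta<\min(1,\delta/2)$ and put

$$\bar g=(1-\eta)g^\circ+\eta g_*,\qquad\Delta=WK_M(\cdot-z_0)-c_Mg_*,\qquad g_\theta=\bar g+\theta\Delta.$$

For $|\theta|\le\theta_M:=M^{-3}e^{-\pi M/2}$, the signed mixing density of $\theta\Delta$ has integral zero and is bounded by $CM^{-1}b^{-2}$. Hence, for large $M$, each $g_\theta$ corresponds to a member of $\mathcal M$ within distance $\delta$ of $f_0$. Also $g_\theta/\bar g\to1$ uniformly in $z$ and $\theta$ as $M\to\infty$.

Since $g_*(z)\ge ye^{-2y}\log2$, the continuous function $W^2/\bar g$ is bounded. The Fejér kernel $(\pi/M)K_M^2$ is an approximate identity, and $\int(c_Mg_*)^2/\bar g=O(1)$. So, uniformly in $\theta$, the Fisher information is

$$\mathcal I(\theta)=\int\frac{\Delta^2}{g_\theta}=(1+o(1))\frac{M\,W(z_0)^2}{\pi\,\bar g(z_0)},$$

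while $\Delta(z_0)=(1+o(1))MW(z_0)/\pi$.

Apply the van Trees inequality [9] with the squared-cosine prior on $[-\theta_M,\theta_M]$. It shows that the maximal risk for estimating $g_\theta(z_0)$ is at least

$$\frac{\Delta(z_0)^2}{m\sup_\theta\mathcal I(\theta)+\pi^2/\theta_M^2}.$$

Choose $M=(1-\eta)\pi^{-1}\log m$, so that $\theta_M^{-2}=o(m)$. The bound becomes

$$(1+o(1))\frac{M\bar g(z_0)}{\pi m}\ge(1+o(1))(1-\eta)^2\,\frac{g^\circ(z_0)\log m}{\pi^2m}.$$

Divide by $w(x)^2$ and let $\eta\to0$ to obtain (ii). The last assertion follows because the maximum of $f(x)$ over $\mathcal M$ is $1/\{e\,w(x)\}$. $\square$

The support line procedure of [16] estimates the point at which $f$ equals a given $c>1$ by a maximizer $\tilde x$ of $F_m(x)-cx$, where $F_m$ is the empirical c.d.f. Its error has order $m^{-1/3}$. For classical tests this rate can be improved to a nearly parametric one.

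**Corollary 2.** *Let the p-values be i.i.d. with density $f\in\mathcal M$, and let $f(x_c)=c>1$ for some $x_c\in(0,1)$. Let $\hat x$ be a solution of $\hat f(x)=c$ nearest to $\tilde x$, with $\hat x=\tilde x$ if no nearest solution exists. Then $\hat x-x_c$ and the error $\pi_0/f(\hat x)-\pi_0/c$ in the attained local false discovery rate are both $O_P(\sqrt{(\log m)/m})$.*

*Proof.* As $f$ is not uniform, Proposition 1 gives $f'<0$ on $(0,1)$. So $x_c$ is the unique maximizer of $F(x)-cx$, and $\tilde x\to x_c$ almost surely. For $j=0,1$, Fourier inversion and (4.2) give

$$E\sup_z|\hat g^{(j)}(z)-g^{(j)}(z)|\le CM^{j+1}m^{-1/2}\to0.$$

Hence $\hat f\to f$ and $\hat f'\to f'$ uniformly near $x_c$, in probability. With probability tending to one, $\hat f-c$ has exactly one zero in a fixed small neighborhood of $x_c$, and this zero is $\hat x$. By the mean value theorem, $|\hat x-x_c|\le C|\hat f(x_c)-f(x_c)|$ with probability tending to one. Now apply Theorem 4(i) and the smoothness of $f$. $\square$

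## 5. Conclusion

Mixtures of decreasing beta densities describe exactly what is known about a p-value that comes from an unspecified classical test. Every such p-value has a density in the class, and no smaller closed convex class contains them all. The model assumption in [8, 19] can therefore be replaced by a condition on degrees of freedom. The characterization also gives a sharp bound on Bayes factors, the complete shape restrictions on pooled p-values, and the exact asymptotic minimax risk for their density.

Condition (2.1) is sharp when $\min(r,d)=1$. We do not know the smallest admissible $\nu$ when $r,d\ge2$, or whether Roy's largest root test and the Lawley–Hotelling test admit the same representation.
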